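# On Semiring Size and the Convergence Rate of Linear Datalog° without Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datalog° evaluates recursive queries over a semiring. We study the naïve evaluation of linear programs of the form $x\leftarrow Ax+b$. Im, Moseley, Ngo and Pruhs proved that with $n$ ground atoms, over a commutative $p$-stable semiring with $L$ elements, this iteration converges in $O(pn\log L)$ steps. Their nearly matching lower bound was withdrawn, and the factor $\log L$ is now known to be unnecessary for commutative semirings.

We show that this factor is nearly the right one when commutativity is dropped. Fix $n\ge2$, and let $\log L$ lie between a suitable constant multiple of $\log p$ and $p^{1/19}$. Then the worst-case convergence rate over all $p$-stable semirings with at most $L$ elements is $p(\log L)^{1-1/n-o(1)}$. For two atoms, in the same range, it is $\Theta(p\sqrt{\log L})$. For all parameters we prove the upper bound $O(pn\log L+n^{12}\log^6L)$, and we show that the exponent of $\log L$ in its first term cannot be reduced.

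## 1 Introduction

Abo Khamis, Ngo, Pichler, Suciu and Wang [1] introduced Datalog° to combine recursion with aggregation. It replaces the Boolean connectives of Datalog by the operations of a semiring. It keeps the naïve evaluation algorithm, which applies the rules until nothing changes. The number of rounds this takes is the *convergence rate*. It is usually bounded in terms of the number $n$ of ground IDB atoms and the stability index $p$ of the semiring.

For commutative semirings the rate is now known up to a constant factor. Im, Moseley, Ngo and Pruhs [2] improved the exponential bound of [1] for linear programs to $O(pn^3)$, and to $O(pn\log L)$ when the semiring has $L$ elements. They also announced lower bounds accompanying both results, which they later withdrew. Frisk et al. [4] then proved the upper bound $(2p+1)n$. So no lower bound close to $pn\log L$ can hold for large commutative semirings.

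The proofs of these three upper bounds reorder the factors of a product, and many finite semirings do not allow this. Relations under composition, which arise in regular path queries, are one example. Distributive transfer functions in dataflow analysis are another. For such semirings, the best published bound in terms of $L$ that we know of is $O(nL)$, from the chain argument in [2, Appendix A]. The published lower bounds are $\Omega(pn)$.

This paper determines how the rate depends on $L$ without commutativity, for fixed $n$ and for sizes ranging from polynomial in $p$ to exponential in a small power of $p$.

### 1.1 Background

We write the operations of a semiring $S$ as addition and multiplication. Multiplication need not be commutative. For an element or square matrix $u$, put $u^{(k)}=1+u+\dots+u^k$. The semiring is *$p$-stable* if $u^{(p)}=u^{(p+1)}$ for every $u\in S$.

We consider linear programs in which the IDB atom of a rule body, if there is one, is its last factor. An example is

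$$T(X)\ \text{:-}\ B(X)\oplus\bigoplus_Y E(X,Y)\otimes T(Y).$$

Over a commutative semiring every linear program can be written this way. Grounding such a program gives a map $f(x)=Ax+b$ on $S^n$, and $k+1$ rounds of naïve evaluation produce $A^{(k)}b$.

Let $R(n,p,L)$ be the least $k$ such that $A^{(k)}=A^{(k+1)}$ for every $n\times n$ matrix $A$ over every $p$-stable semiring with at most $L$ elements. Since $b$ can be a unit vector, the worst-case convergence rate is $R(n,p,L)+1$. Throughout, $p\ge1$ and $L\ge2$, and logarithms are binary.

### 1.2 Our Results

Our main result is a construction of small semirings over which evaluation is slow.

**Theorem 1.** *For every $n\ge2$ there is a constant $c$ such that, whenever $p\ge2$ and $c\log p\le\log L\le p^n$,*

$$R(n,p,L)\ \ge\ p\,(\log L)^{1-1/n}\cdot2^{-c\sqrt{\log\log L}}.$$

*The semirings in this bound have idempotent addition.*

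In particular, no bound of the form $p\cdot g(n)$ holds without commutativity. At the top of the range, the lower bound is $p^{n-o(1)}$.

The proof is in Section 3. Stability allows a long sequence of closed walks at one vertex to be traded for at most $p$ of them, with repetitions allowed. We build a language of long words that survives every such trade, using few closed walks each time. Its words contain regularly spaced samples from which the surrounding part can be rebuilt. The semiring records whether a set of walks contains many consecutive words of this language. It is small because the states of an automaton for the language fall into few chains.

The exponent $1-1/n$ is optimal, even for semirings that are not idempotent.

**Theorem 2.** *For every $n$ there is a constant $c$ such that, for all $p$ and $L$,*

$$R(n,p,L)\ \le\ c\,p\,(\log L)^{1-1/n}+c\,(\log L)^{19}.$$

Thus, for fixed $n\ge2$ and $c\log p\le\log L\le p^{1/19}$,

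$$R(n,p,L)=p\,(\log L)^{1-1/n-o(1)}\qquad(p\to\infty).$$

For $n=2$, Appendix A removes the $o(1)$ and gives $\Theta(p\sqrt{\log L})$ in this range. We do not determine the rate for larger $L$.

Our last result lets $n$ vary. It extends the $O(pn\log L)$ bound of [2] to all finite stable semirings, up to an additive term, and shows that its exponent cannot be improved there.

**Theorem 3.**

*(a) For all $n,p,L$, we have $R(n,p,L)\le p(n\log L+1)+O(n^{12}\log^6L)$.*

*(b) For every $\varepsilon>0$ there is a constant $c$ such that $R(n,p,L)\ge pn(\log L)^{1-\varepsilon}/c$ whenever $n\ge c$, $p\ge2$ and $c\log p\le\log L\le p$.*

The upper bounds are proved in Sections 4 and 5. The argument in [2] applies the pigeonhole principle to products of subsets of cycles. We apply it to sums of subsets of subwalks, which needs only commutativity of addition. This lets us move length from one part of a walk to another, until nearly all of it consists of short closed walks at one vertex. Stability then reduces their number to $p$. For Theorem 2 we repeat a refined version of this step at each vertex, losing a factor $(\log L)^{1/n}$ each time.

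## 2 Preliminaries

Let $V=\{1,\dots,n\}$ and $E=V\times V$. The edge $(u,v)$ has *tail* $u$ and *head* $v$. A word over $E$ is a *walk* if the head of each edge is the tail of the next. The empty word counts as a walk from any vertex to itself. A *factor* of a word is a contiguous subword, and $|W|$ is the length of $W$.

Given $A$, let $\Phi(W)$ be the product, in order, of the entries $A_{uv}$ along $W$. Then

$$A^{(k)}_{ij}=\sum\{\Phi(W): W\text{ is a walk from }i\text{ to }j,\ |W|\le k\}.$$

The identity $u^{(k+1)}=1+u\,u^{(k)}$ shows that the sequence $u^{(k)}$ is constant once two consecutive terms agree. This holds for elements and for matrices.

The next fact is the Squeeze Lemma of [4]. It does not need commutativity.

**Observation 4.** *In a $p$-stable semiring, $s+x+y=s$ implies $s+x=s$.*

*Proof.* Iterating the hypothesis gives $s=s+(p+1)x+(p+1)y$. Stability of $1$ gives $(p+2)x=(p+1)x$. ∎

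For $\Gamma\subseteq E$, an *ideal* of $\Gamma^*$ is a nonempty language $I\subseteq\Gamma^*$ with $I=\Gamma^*I\Gamma^*$. We write

$$\langle B_1,\dots,B_m\rangle_\Gamma=\Gamma^*B_1\Gamma^*B_2\cdots B_m\Gamma^*,$$

which means $\Gamma^*$ when $m=0$. The *quotient* of a language $F$ by a word $P$ is $P^{-1}F=\{Y:PY\in F\}$.

## 3 Lower Bounding the Convergence as a Function of the Semiring Size

In this section we prove Theorem 1 and Theorem 3(b). We first identify two properties of a language. One makes the associated semiring stable, and the other makes it small. We then construct a language that has both.

### 3.1 Repairs and Covers

**Definition 5.** A language $B\subseteq E^*$ is *$q$-repairable at $v$* if the following holds. Whenever $PX_1\cdots X_rQ\in B$, where the $X_a$ are nonempty closed walks at $v$, there is a product $X$ of at most $q$ of the $X_a$ with $PXQ\in B$.

We call the $X_a$ *pieces* and $X_1\cdots X_r$ the *window*. A product of pieces may use them in any order and may repeat them. Repetitions count toward $q$.

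**Lemma 6.** *Let $B_1,\dots,B_m\subseteq\Gamma^+$ be $q$-repairable at $v$. Suppose that $PX_1\cdots X_rQ\in\langle B_1,\dots,B_m\rangle_\Gamma$, with pieces at $v$, and fix disjoint witnessing factors $Y_c\in B_c$ in order.*

*(a) If no witness lies inside the window, then $PXQ\in\langle B_1,\dots,B_m\rangle_\Gamma$ for a product $X$ of at most $2q+2$ pieces.*

*(b) Otherwise, let $Y_a,\dots,Y_b$ be the witnesses inside the window. There are products $X^-$ and $X^+$ of at most $q+1$ pieces each with*

$$PX^-\in\langle B_1,\dots,B_{a-1}\rangle_\Gamma,\qquad X^+Q\in\langle B_{b+1},\dots,B_m\rangle_\Gamma.$$

*Moreover, for $a\le c\le b$, some product of at most $q+2$ pieces lies in $\langle B_c\rangle_\Gamma$.*

*In particular, $\langle B_1,\dots,B_m\rangle_\Gamma$ is $(m+2)(q+2)$-repairable at $v$.*

*Proof.* We may assume $r\ge1$. If one witness crosses both ends of the window, repairing it proves (a). Assume that none does.

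Suppose a witness crosses the left end. It has the form $P'X_1\cdots X_{d-1}X'$, where $P'$ is a suffix of $P$ and $X'$ is a prefix of $X_d$. Repair it by replacing $X_1\cdots X_{d-1}$ with a product $X$, and put $X^-=XX_d$. If no witness crosses the left end, let $X^-$ be empty. Define $X^+$ symmetrically. These products are as required in (b), and $X^-X^+$ proves (a).

A witness inside the window either lies in one piece, or consists of a suffix of some $X_d$, the pieces $X_{d+1}\cdots X_{e-1}$, and a prefix of $X_e$. In the second case, repair the middle part to $X$ and use $X_dXX_e$. Concatenating all these products gives the last assertion. ∎

**Definition 7.** A *cover* of a language $B$ is a finite family $\mathcal F$ of languages such that $B$, and $e^{-1}F$ for every $e\in E$ and $F\in\mathcal F$, are unions of members of $\mathcal F$. The empty union is allowed. The *size* of the cover is $|\mathcal F|$. Its *width* is the least number of inclusion chains into which it can be partitioned.

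A cover is a nondeterministic automaton, described by the languages accepted from its states. By induction, the quotient of $B$ or of a member by any word is a union of members.

**Lemma 8.** *Let $B,B'\subseteq\Gamma^+$ have covers of sizes $\sigma,\sigma'$ and widths $\omega,\omega'$. Then the following languages have covers within the stated bounds.*

| Language | Size | Width |
|---|---|---|
| $\{e^m:m\ge k\}$, for an edge $e$ | $k+1$ | $1$ |
| $B\cup B'$ | $\sigma+\sigma'$ | $\omega+\omega'$ |
| $\Gamma^*B\Gamma^*$ | $\sigma+1$ | $\omega+1$ |
| $BB'$, if both are ideals of $\Gamma^*$ | $\sigma+\sigma'$ | $\max(\omega,\omega')$ |

*Proof.* For the first row use the languages $\{e^m:m\ge j\}$ with $0\le j\le k$. For the second use the union of the given covers $\mathcal F,\mathcal F'$. For the other rows, intersect all members with $\Gamma^*$. Only quotients by letters $e\in\Gamma$ then need checking.

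For $I=\Gamma^*B\Gamma^*$, use $I$ and the languages $F\Gamma^*$ with $F\in\mathcal F$. We have $e^{-1}I=I\cup(e^{-1}B)\Gamma^*$. If $F$ contains the empty word, then $F\Gamma^*=\Gamma^*$ is its own quotient. Otherwise $e^{-1}(F\Gamma^*)=(e^{-1}F)\Gamma^*$.

For $BB'$, use the languages $FB'$ with $F\in\mathcal F$ and the languages $F'\cup B'$ with $F'\in\mathcal F'$. Both $e^{-1}B'$ and $e^{-1}(F'\cup B')$ are unions of members of $\mathcal F'$, and both contain $B'$. So they are unions of languages of the second kind. The quotient $e^{-1}(FB')$ is $(e^{-1}F)B'$, together with $e^{-1}B'$ if $F$ contains the empty word. Finally, $FB'\subseteq B'\subseteq F'\cup B'$, so any chain of the first kind can be joined to any chain of the second. ∎

### 3.2 From a Language to a Small Semiring

**Lemma 9.** *Let $B$ be an ideal of $E^*$ that contains a walk, and whose words all have length at least $N\ge1$. Suppose that:*

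- *$B$ is $q$-repairable at every vertex;*
- *$q'$ pieces suffice in Definition 5 when $P$ and $Q$ are empty, where $1\le q'\le q$;*
- *$B$ has a cover of size $\sigma$ and width $\omega$.*

*Then for every $p\ge2q+2$ there is an idempotent $p$-stable semiring $S$ with*

$$\log|S|\le2+n^2\bigl(4\omega\sigma+\log(p+2)\bigr),$$

*and an $n\times n$ matrix $A$ over $S$ with $A^{(k-1)}\ne A^{(k)}$ for some $k\ge pN/(2q')$.*

*Proof.* Put $M=\lfloor p/q'\rfloor$. Let $K$ consist of $B^M$ and all words that are not walks. The finite subsets of $E^*$ form an idempotent semiring under union and concatenation. Identify two subsets $\mathcal X,\mathcal X'$ if, for all words $P,Q$,

$$P\mathcal XQ\cap K\ne\emptyset\iff P\mathcal X'Q\cap K\ne\emptyset.$$

This is a congruence. Let $S$ be the quotient, which is the syntactic semiring [5] of the complement of $K$.

**Stability.** Suppose $PX_1\cdots X_{p+1}Q\in K$, for arbitrary words $X_a$. We must find a product $X$ of at most $p$ of them with $PXQ\in K$.

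If some $X_a$ is empty, omit it. If some $X_aX_b$ is not a walk, where $a=b$ is allowed, take $X=X_aX_b$. If $PX_1Q$ is not a walk, take $X=X_1$.

In the remaining case the $X_a$ are closed walks at a common vertex, and the whole word is a walk. Hence it lies in $B^M=\langle B,\dots,B\rangle_E$. If no witness is inside the window, Lemma 6(a) applies. Otherwise the window belongs to $B$, so some product $Z$ of at most $q'$ pieces belongs to $B$. Take $X=Z^M$.

**Slow convergence.** Let $A_{uv}$ be the class of $\{(u,v)\}$. The language $B^M$ contains a walk, since walks can be joined by single edges. Take a shortest one, from $i$ to $j$, and call its length $k$. Then $k\ge MN\ge pN/(2q')$. The set of walks from $i$ to $j$ of length at most $k$ meets $K$, while the set of those of length at most $k-1$ does not. So $A^{(k-1)}_{ij}\ne A^{(k)}_{ij}$.

**Size.** Let $\mathcal F$ be the cover. Let $\mu(W)$ be the largest number of disjoint factors of $W$ that lie in $B$. For $m\ge1$ we have $\mu(W)\ge m$ exactly when $W\in B^m$. For a nonempty finite set $\mathcal Y$ of words, define

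$$\mu^*(\mathcal Y)=\min\bigl(M,\max_{Y\in\mathcal Y}\mu(Y)\bigr),$$

$$\Delta_m(\mathcal Y)=\{(F,F')\in\mathcal F^2:\ YF'\subseteq FB^{m-1}\text{ for some }Y\in\mathcal Y\}.$$

Given a finite set $\mathcal X$, record whether it contains a non-walk and whether it contains the empty word. For each pair $(u,v)$, consider the set $\mathcal Y$ of its nonempty walks from $u$ to $v$. Record either that $\mathcal Y$ is empty, or the three values $\mu^*$, $\Delta_{\mu^*+1}$ and $\Delta_{\mu^*+2}$ for $\mathcal Y$.

We claim that this record determines the class of $\mathcal X$. Fix $P$ and $Q$. Any non-walk in $\mathcal X$ makes $P\mathcal XQ$ meet $K$, and the empty word contributes $PQ$. For $Y\in\mathcal Y$, whether $PYQ$ is a walk depends only on $(u,v)$. It remains to decide whether $\mu(PYQ)\ge M$ for some $Y\in\mathcal Y$.

Write $P=P'P''$, where $P'$ is the shortest prefix with $\mu(P')=\mu(P)$. In any list of at least $\mu(P)$ disjoint $B$-factors of a word $PZ$, the first $\mu(P)$ cannot end before $P'$ does. Hence $\mu(PZ)=\mu(P)+\mu(P''Z)$, and in particular $\mu(P'')=0$. Write $Q=Q''Q'$ symmetrically. The question becomes whether some $Y\in\mathcal Y$ satisfies

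$$\mu(P''YQ'')\ge m,\qquad\text{where }m=M-\mu(P)-\mu(Q).$$

We have $\mu(Y)\le\mu(P''YQ'')\le\mu(Y)+2$. So the answer is yes if $m\le\mu^*$, and no if $m>\mu^*+2$. For the two remaining values of $m$, we show that the answer is yes exactly when

$$P''F\subseteq B\ \text{ and }\ Q''\in F'\quad\text{for some }(F,F')\in\Delta_m(\mathcal Y).\tag{1}$$

Condition (1) gives $P''YQ''\in P''FB^{m-1}\subseteq B^m$. Conversely, let $P''YQ''=W_1\cdots W_m$ with every $W_a\in B$.

- If $m=1$, choose members of $\mathcal F$ with $YQ''\in F\subseteq(P'')^{-1}B$ and $Q''\in F'\subseteq Y^{-1}F$.
- If $m\ge2$, then $\mu(P'')=\mu(Q'')=0$ forces $W_1=P''Y_1$ and $W_m=Y_2Q''$, with $Y=Y_1W_2\cdots W_{m-1}Y_2$. Choose members with $Y_1\in F\subseteq(P'')^{-1}B$ and $Q''\in F'\subseteq Y_2^{-1}B$.

In both cases (1) holds. This proves the claim.

Each $\Delta_m$ is closed upward in $F$ and downward in $F'$. On a pair of chains of sizes $\sigma_a$ and $\sigma_b$ it is therefore a staircase, and there are at most $2^{\sigma_a+\sigma_b}$ staircases. Multiplying over all pairs of chains leaves at most $2^{2\omega\sigma}$ possibilities for $\Delta_m$. The number of records is thus at most $4\bigl((M+2)2^{4\omega\sigma}\bigr)^{n^2}$. ∎

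### 3.3 The Construction

Fix integers $C\ge2$ and $H\ge1$. For nonempty $T\subseteq V$ and $h\in\{0,\dots,H\}^V$, put $E_T=T\times T$ and $h(T)=\sum_{v\in T}h_v$. Let $\mathbf 1_v$ be the unit vector at $v$. We define languages $B(T,h)\subseteq E_T^+$ recursively. For a single vertex,

$$B(\{v\},h)=\{(v,v)^m:m\ge C^{h_v}\}.$$

For $T=\{u_1<\dots<u_j\}$ with $j\ge2$, let

$$\operatorname{Kit}(T,h)=\langle B(T-u_1,h),\dots,B(T-u_j,h)\rangle_{E_T},$$

$$B(T,h)=\begin{cases}\operatorname{Kit}(T,h)&\text{if }h_u=0\text{ for some }u\in T,\\[3pt]
\Bigl(\operatorname{Kit}(T,h)\cdot\bigcup_{u\in T}B(T,h-\mathbf 1_u)\Bigr)^{C}&\text{otherwise.}\end{cases}$$

For $j\ge2$ these languages are ideals of $E_T^*$. A word of $\operatorname{Kit}(T,h)$ is called a *kit*. For each $v\in T$, a kit contains a long factor that avoids $v$. Such a factor can be copied at the price of one piece at $v$.

**Observation 10.** *The language $B(T,h)$ contains a walk, and all its words have length at least $C^{h(T)}$. If $h'\le h$ coordinatewise, then $B(T,h)\subseteq B(T,h')$, and likewise for kits.*

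*Proof.* Use induction on $|T|$ and then on $h(T)$. The case $|T|=1$ is immediate. Walks are obtained by joining smaller walks with edges of $E_T$.

If $h_u=0$ for some $u\in T$, a kit contains a word of $B(T-u,h)$, which has length at least $C^{h(T)}$. Otherwise every word has $C$ disjoint factors of length at least $C^{h(T)-1}$.

Kits are monotone by induction on $|T|$. If $h'$ vanishes somewhere on $T$, then $B(T,h)\subseteq\operatorname{Kit}(T,h)\subseteq\operatorname{Kit}(T,h')=B(T,h')$. Otherwise both languages are defined by the second rule, and induction applies. ∎

**Lemma 11.** *If $v\in T$ and $|T|=j$, then $B(T,h)$ is $a_jC^{h_v+j-1}$-repairable at $v$, where $a_j=O_n(H^{j-1})$.*

*Proof.* For $j=1$, keep $\min(r,C^{h_v})$ pieces. So we can take $a_1=1$.

Let $j\ge2$ and put $a'=(j+2)(a_{j-1}+2)+2$. For every $g$, the language $B(T-v,g)$ is trivially repairable at $v$, since its words contain no piece. Induction and Lemma 6 therefore give

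$$\operatorname{Kit}(T,g)\text{ is }\bigl(a'C^{g_v+j-2}-2\bigr)\text{-repairable at }v.\tag{2}$$

Let $W=PX_1\cdots X_rQ\in B(T,h)$. Unfolding the definition, with $T$ fixed, gives an ordered tree. Each node has a label $g\le h$ and represents a factor in $B(T,g)$. A leaf owns one kit. An inner node owns $C$ kits, each followed by the factor of one child. So $W$ is a concatenation of kits, and we apply Lemma 6 with these kits as witnesses. If no kit lies inside the window, part (a) repairs $W$ with at most $2a'C^{h_v+j-2}$ pieces.

Otherwise let $\nu$ be a node of least depth that owns a kit inside the window, and let $g$ be its label. The kits of the subtree of $\nu$ are consecutive. The kits immediately before and after them, if any, belong to proper ancestors of $\nu$, and so are not inside the window. Hence every kit inside the window belongs to the subtree of $\nu$.

We rebuild this entire subtree. By Observation 10, the chosen kit of $\nu$ lies in $\operatorname{Kit}(T,g-i\mathbf 1_v)$ for every $0\le i\le g_v$. By (2) and Lemma 6(b), this language contains a product $Z_i$ of at most $a'C^{g_v-i+j-2}$ pieces. Define

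$$G_{g_v}=Z_{g_v},\qquad G_i=(Z_iG_{i+1})^C\quad(0\le i<g_v).$$

Then $G_i\in B(T,g-i\mathbf 1_v)$. If the first rule defines this language, that is because $G_i$ has the factor $Z_i$. If the second rule does, it follows by downward induction on $i$. The number of pieces in $G_0$ is at most

$$\sum_{i=0}^{g_v}C^{i+1}\cdot a'C^{g_v-i+j-2}\le(H+1)a'C^{h_v+j-1}.$$

Take $X^-$ and $X^+$ from Lemma 6(b). The word $PX^-$ contains, in order, kits with the required labels for all positions preceding the subtree of $\nu$. The word $X^+Q$ does the same for all positions following it. Since $G_0\in B(T,g)$ and all the languages involved are ideals of $E_T^*$, we get $PX^-G_0X^+Q\in B(T,h)$. So $a_j=(H+3)a'$ suffices. ∎

**Lemma 12.** *Put $\gamma=3n$ and $m=h(T)+|T|$. Then $B(T,h)$ has a cover of size at most $\gamma^mC^{h(T)}$ and width at most $\gamma^m$.*

*Proof.* We use induction on $m$ and Lemma 8. For $|T|=1$ the size is $C^{h(T)}+1$ and the width is $1$.

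For $|T|\ge2$, the language $\operatorname{Kit}(T,h)$ is the product of the ideals $E_T^*B(T-u,h)E_T^*$. It has a cover of width at most $2\gamma^{m-1}$ and size at most

$$2n\gamma^{m-1}C^{h(T)-\min_{u\in T}h_u}.$$

This settles the first rule. Under the second rule the minimum is at least $1$. The width is then at most $n\gamma^{m-1}$, and the size is at most $C\cdot(2n+n)\gamma^{m-1}C^{h(T)-1}$. ∎

*Proof of Theorem 1.* Put $x=\log L$. By choosing $c$ large, we may assume that $x$ exceeds any constant depending on $n$. For a large constant $a=a(n)$, set

$$H=\lceil\sqrt{\log x}\rceil,\qquad C=\lfloor x^{1/(nH)}/a\rfloor\ge2,\qquad B=B(V,(H,\dots,H)).$$

By Observation 10, the words of $B$ have length at least $N=C^{nH}\ge x/(2a)^{nH}$.

We have $C^H\le x^{1/n}/a^H$ and $C^{n-1}\le x^{1/H}\le2^H$. So Lemma 11 bounds the number of pieces in a repair by $O_n\bigl(H^{n-1}(2/a)^H\bigr)\,x^{1/n}$. For large $a$ we may therefore take $q=q'=\lfloor x^{1/n}/4\rfloor$. Since $x\le p^n$, we have $2q+2\le p$.

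By Lemma 12, again for large $a$,

$$\omega\sigma\le(3n)^{2n(H+1)}\,x/a^{nH}\le x/(8n^2).$$

The semiring of Lemma 9 thus satisfies $\log|S|\le2+x/2+n^2\log(p+2)\le x$. It follows that

$$R(n,p,L)\ge pN/(2q)\ge p\,x^{1-1/n}(2a)^{-nH}.\qquad∎$$

*Proof of Theorem 3(b).* Let $n_0=\max(2,\lceil2/\varepsilon\rceil)$ and $d=\lfloor n/n_0\rfloor$. Given an $n_0\times n_0$ matrix $A$, replace each vertex $u$ by a path $u_1,\dots,u_d$ whose edges have label $1$. Give the edge $(u_d,v_1)$ the label $A_{uv}$, and pad with zeros to an $n\times n$ matrix $A'$. The $(u_1,v_1)$ entry of $A'^{(k)}$ is $A^{(\lfloor k/d\rfloor)}_{uv}$. Hence $R(n,p,L)\ge d\cdot R(n_0,p,L)$, and Theorem 1 gives the result. ∎

## 4 Upper Bounding the Convergence without Commutativity

In this section we prove Theorem 3(a). Let $S$ be $p$-stable with at most $L$ elements, and set

$$\lambda=\lfloor\log L\rfloor,\qquad\ell=n\lambda+1,\qquad\beta=n^2\lambda,\qquad D=(\beta+1)^2.$$

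Fix $A$, vertices $i,j$ and an integer $k$, and put $s=A^{(k)}_{ij}$. Call a walk $W$ from $i$ to $j$ *live* if $|W|>k$ and $s+\Phi(W)\ne s$. If there is no live walk, then $A^{(k+1)}_{ij}=s$.

We will turn any live walk into a live walk whose length is bounded independently of $k$. Taking $k$ equal to that bound then shows that no live walk exists. Saying that factors of a live walk *can be replaced* will mean that the new factors have the same endpoints and that the resulting walk is live.

For $U\subseteq V$, let $|W|_U$ count the edges of $W$ whose tail is in $U$. A *$T$-walk* is a walk all of whose tails lie in $T$. A *$v$-excursion* is a closed walk at $v$ in which exactly one edge has tail $v$. Every closed walk at $v$ factors uniquely into $v$-excursions. For $v\in T$, every $T$-walk has the form

$$Y_0\,e_1Y_1\cdots e_rY_r,\tag{3}$$

where the edges $e_a$ have tail $v$ and the $Y_a$ are $(T-v)$-walks. For $1\le a<r$, the factor $e_aY_a$ is a $v$-excursion.

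**Observation 13.** *If $\mathcal X$ is a finite set of distinct walks from $i$ to $j$, none of them live, then $s=x+\sum_{W\in\mathcal X}\Phi(W)$ for some $x\in S$.*

*Proof.* Those of length at most $k$ give distinct summands of $s$. Adding the others does not change $s$. ∎

The next lemma is our only use of stability. It is a non-commutative form of the parallel absorption lemma of [4].

**Lemma 14.** *In a live walk, a product of $v$-excursions can be replaced by a product of at most $p$ of them, with repetitions allowed.*

*Proof.* Let $W=PX_1\cdots X_rQ$ be live, and suppose that no such replacement exists. Then $r>p$. Let $u$ be the sum of $\Phi$ over the distinct excursions among the $X_a$.

By unique factorization, $y=\Phi(P)u^{(p)}\Phi(Q)$ is a sum over distinct walks, none of them live. So $s=x+y$ for some $x$. Stability gives $y=\Phi(P)u^{(r)}\Phi(Q)=y+\Phi(W)+z$ for some $z$. Thus $s=s+\Phi(W)+z$. By Observation 4, $W$ is not live, a contradiction. ∎

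The next lemma is our only use of the size of $S$.

**Lemma 15.** *Let $P_hX_hQ_h$ be live for $0\le h\le\lambda$, and suppose that all the $X_h$ have the same pair of endpoints. Then $P_gX_hQ_g$ is live for some $g\ne h$.*

*Proof.* Suppose not. In particular, the $X_h$ are distinct. Since $2^{\lambda+1}>L$, two different index sets $J,J'$ satisfy $\sum_{h\in J}\Phi(X_h)=\sum_{h\in J'}\Phi(X_h)$.

Choose $g$ in their symmetric difference with $|X_g|$ minimum, say $g\in J$. Put $Z_h=P_gX_hQ_g$. By distributivity,

$$\sum_{h\in J}\Phi(Z_h)=\sum_{h\in J'}\Phi(Z_h).\tag{4}$$

The walks $Z_h$ with $h\in J\cap J'$ are distinct and not live. So $s=x+\sum_{h\in J\cap J'}\Phi(Z_h)$ for some $x$. For $h\ne g$ in the symmetric difference, $Z_h$ is not live and $|Z_h|\ge|Z_g|>k$, so $s+\Phi(Z_h)=s$. Adding $x$ to both sides of (4) now gives $s+\Phi(Z_g)=s$. But $Z_g$ is live. ∎

We derive two ways of moving length between factors.

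**Lemma 16.** *Consider disjoint factors of a live walk, each written as a concatenation of nonempty walks called its units. Allow each factor to be replaced only by a concatenation of its own units, with repetitions.*

*(a) If two factors each have at least $D$ units, they can be replaced so that the product of their numbers of units strictly decreases.*

*(b) The factors can be replaced so that at most one has $D$ or more units.*

*Proof.* For (a), let the numbers of units be $r\le r'$. Put $d=\lfloor r/\beta\rfloor$ and $d'=\lfloor dr'/r\rfloor\ge d$. Then $\beta d\le r$ and $\beta d'\le r'$. Since $r\ge(\beta+1)^2$, we have $d\ge r/(\beta+1)$, and hence $dd'\ge r$.

For $0\le h\le\beta$, consider the point after $hd$ units of the factor with $r$ units, and the point after $hd'$ units of the other factor. Let $X_h$ be the part of the walk between these two points. Among the $n^2\lambda+1$ walks $X_h$, some $\lambda+1$ have the same endpoints. Lemma 15 replaces one of them by another. The two factors then have $r+md$ and $r'-md'$ units, for some integer $m\ne0$. Their product changes by

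$$m(dr'-d'r)-m^2dd'.$$

This is negative, because $0\le dr'-d'r<r\le dd'$.

For (b), apply (a) to one pair of factors until one of them has fewer than $D$ units. Repeat with another pair as long as possible. ∎

**Lemma 17.** *Let $U\subseteq V$. Suppose that a live walk has more than $\beta$ disjoint factors with the same length $y\ge\ell$ and the same value of $|\cdot|_U$. Then two of them can be replaced by walks of lengths $y+d$ and $y-d$, for some $d\ge1$. The replacement preserves the total of $|\cdot|_U$ and uses only edges of the given factors.*

*Proof.* Some $\lambda+1$ of the factors have the same endpoints. By Lemma 15, one can be replaced by a copy of another. The walk now has two disjoint copies of the same factor $Y$.

Since $y>n\lambda$, there are positions $a_0<\dots<a_\lambda$ at which $Y$ visits the same vertex. Let $X_h$ run from position $a_h$ in the first copy to position $a_h$ in the second. Write $Y[a,b]$ for the part of $Y$ between positions $a$ and $b$. For some $g\ne h$, Lemma 15 turns the two copies into

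$$Y[0,a_g]\,Y[a_h,y]\qquad\text{and}\qquad Y[0,a_h]\,Y[a_g,y].$$

These have different lengths. Together they use exactly the edges of two copies of $Y$. ∎

**Lemma 18.** *Any disjoint $T$-walks in a live walk can be replaced by $T$-walks of which at most one has length at least $D$, and at most $\beta D$ have length in $[\ell,D)$.*

*Proof.* Choose replacements that minimize the number of nonempty factors and, subject to that, the product of the nonzero lengths. Lemma 16(a), with edges as units, excludes two factors of length at least $D$. Lemma 17, with $U=\emptyset$, excludes more than $\beta$ factors of any one length $y\ge\ell$. ∎

**Lemma 19.** *Put $\rho=n(\beta D+3)D(\ell+1)$. Every $T$-walk in a live walk can be replaced by a $T$-walk $PXQ$ with $|P|+|Q|\le\rho$, where $X$ is a product of at most $p$ excursions at one vertex, each of length at most $\ell$.*

*Proof.* Call a product of excursions at one vertex, each of length at most $\ell$, a *run*. We first show, by induction on $|T|$, that the factor can be replaced by a $T$-walk consisting of at most $|T|(\beta D+2)$ runs and at most $|T|(\beta D+3)D$ other edges. For $T=\emptyset$ the factor is empty.

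Otherwise choose $v\in T$, write the factor in the form (3), and apply Lemma 18 to $Y_0,\dots,Y_r$. Call an index $a$ *special* if $a\in\{0,r\}$ or $|Y_a|\ge\ell$. There are at most $\beta D+3$ special indices, and the excursions $e_aY_a$ with other indices form at most $\beta D+2$ runs. Each special index contributes at most $D$ edges, apart from at most one $Y_a$ of length at least $D$. Apply the induction hypothesis to that $Y_a$.

Now apply Lemma 16(b) to all the runs, with excursions as units. All but one then have length less than $D\ell$. Apply Lemma 14 to the remaining run, and call the result $X$. If there is no run, let $X$ be empty. ∎

*Proof of Theorem 3(a).* Take $k=p\ell+\rho$. Lemma 19, applied to an entire live walk, would give a live walk of length at most $k$. So no live walk exists, for any $i$ and $j$. Finally, $\rho=O(n^{12}\lambda^6)$. ∎

## 5 Bounding the Convergence for a Fixed Number of Atoms

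In this section we prove Theorem 2. We keep the notation of Section 4, and constants may now depend on $n$. Put

$$t=\lceil\lambda^{1/n}\rceil,\qquad\Psi=p\lambda^{1-1/n}+\lambda^{19}.$$

Theorem 2 follows from the next lemma with $T=V$, just as Theorem 3(a) followed from Lemma 19.

**Lemma 20.** *Every $T$-walk in a live walk can be replaced by a walk of length $O(\Psi)$.*

*Proof.* We use induction on $|T|$, the case $T=\emptyset$ being trivial. For nonempty $U\subseteq T$, call a $T$-walk $Y$ *$U$-controlled* if

$$|Y|_U\le p\tau\quad\text{and}\quad|Y|\le p\tau\ell,\qquad\text{where }\tau=t^{|U|-1}.$$

Lemma 19 replaces the given factor by a $U$-controlled walk with $|U|=1$, surrounded by $O(\lambda^6)$ edges. A $T$-controlled walk has length at most $pt^{n-1}=O(\Psi)$. So it suffices to prove the following step and apply it at most $n-1$ times.

> If $Y$ is $U$-controlled and $v\in T\setminus U$, then $Y$ can be replaced by a $(U\cup\{v\})$-controlled walk surrounded by $O(\Psi)$ edges.

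Call a $(T-v)$-walk $Z$ *heavy* if $|Z|_U\ge\tau t$ or $|Z|\ge\tau t\ell$. Consider all $T$-walks that can replace $Y$ and have the same length and the same value of $|\cdot|_U$ as $Y$. Consider all their factorizations

$$B_0Z_1B_1\cdots Z_rB_r$$

in which every $Z_a$ is heavy. Call the $B_a$ *blocks*. The bounds on $Y$ give $r\le2p/t$. Choose the walk and its factorization to maximize $r$ and, subject to that, $\sum_a|B_a|^2$.

By the maximality of $r$, no block has a heavy factor. By Lemma 17, for each $y\ge\ell$ and each $z$, at most $\beta$ blocks have $|B_a|=y$ and $|B_a|_U=z$. Put $\Lambda=D\tau^2t\ell^2$. Since $\tau^2t\le t^{2n}=O(\lambda^2)$, we have $\Lambda=O(\lambda^6)$. We account for the parts of the walk in turn.

*Blocks of length less than $\ell$.* Their total length is at most $(2p/t+1)\ell=O(\Psi)$.

*Blocks of length in $[\ell,\Lambda)$.* There are at most $\beta\Lambda^2$ of them. Their total length is at most $\beta\Lambda^3=O(\lambda^{19})$.

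*Blocks of length at least $\Lambda$.* There are at most $p\tau\ell/\Lambda$ of them. Write each in the form (3). It has no heavy factor, so it consists of a product of $v$-excursions with at most $\tau t\ell$ further edges at each end. Each of these excursions $X$ satisfies

$$|X|_{U\cup\{v\}}\le\tau t\qquad\text{and}\qquad|X|\le\tau t\ell.\tag{5}$$

Apply Lemma 16(b) to these products, with excursions as units. All but one then have fewer than $D$ units. Apply Lemma 14 to the remaining product, and call the result $Y'$. If there is no such block, let $Y'$ be empty. By (5), the walk $Y'$ is $(U\cup\{v\})$-controlled. The other edges of these blocks number at most

$$\frac{p\tau\ell}{\Lambda}\cdot(D+1)\tau t\ell\le2p.$$

*The heavy factors.* Apply Lemma 18 to $Z_1,\dots,Z_r$. Apart from at most one of them, their total length becomes at most $(2p/t)\ell+\beta D^2=O(\Psi)$. The remaining one is a $(T-v)$-walk, so the induction hypothesis shortens it to length $O(\Psi)$.

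Everything outside $Y'$ now has total length $O(\Psi)$. This proves the step and the lemma. ∎

## 6 Related Work

Computing the sum of all powers of a matrix over a semiring is the algebraic path problem; see Lehmann [7] and Mohri [8]. Mohri's $k$-closed semirings are the $k$-stable semirings of this paper. For Datalog° over commutative semirings, the successive convergence bounds are in [1, 2, 3, 4], and [3, 4] include polynomial bounds for nonlinear programs. The lower bound $(p+1)n-1$ of [1] shows that the bounds of [4] are tight up to a constant factor.

Our upper bounds build on two ideas from that line of work. The pigeonhole argument over subsets, which is the source of the term $\log L$, comes from [2]. Applying stability to a sum of several closed walks comes from [4]. Frisk et al. point out that this operation can lengthen a walk by duplicating long cycles, and they control it by reordering cycles. Section 3 exploits the same duplication when reordering is unavailable.

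The syntactic semiring is due to Polák [5]. Definition 5 is a relative of the block cancellation property of Ehrenfeucht, Parikh and Rozenberg [6], with the difference that pieces may be repeated and reordered. Lemma 15 has the shape of a fooling set bound for nondeterministic automata [9], with $\log L$ in place of the number of states.

## A The Case of Two Atoms

For $n=2$, a simpler language gives a lower bound that matches the first term of Theorem 2 up to a constant factor. It can also be read as a warm-up for Section 3.3.

**Proposition 21.** *There is an absolute constant $c$ such that $R(2,p,L)\ge p\sqrt{\log L}/c$ whenever $p\ge2$ and $c\log p\le\log L\le p$.*

*Proof.* Let $x=(1,1)$ and $z=(2,2)$ be the two loops. For an integer $t\ge1$, put $B_x=\{x^m:m\ge t\}$ and $B_z=\{z^m:m\ge t\}$, and let

$$B=\langle B_x,\underbrace{B_z,\dots,B_z}_{t}\rangle_E\ \cup\ \langle B_z,\underbrace{B_x,\dots,B_x}_{t}\rangle_E.$$

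This ideal contains a walk, and its words have length at least $t^2$. The languages $B_x$ and $B_z$ are $t$-repairable at both vertices. So by Lemma 6, $B$ is $q$-repairable at both vertices with $q=(t+3)(t+2)$. By Lemma 8, it has a cover of size at most $2(t+1)(t+2)$ and width at most $4$.

Suppose that a product of pieces at vertex $1$ lies in $B$. It has factors $x^t$ and $z^t$. The first lies within at most $t$ consecutive pieces. The second avoids vertex $1$, so it lies within a single piece. The former pieces, followed by $t$ copies of the latter, form a word of $B$. Vertex $2$ is symmetric. Hence we may take $q'=2t$.

Choose $t=\lfloor\delta\sqrt{\log L}\rfloor$ for a small absolute constant $\delta$, and then choose $c$ large. Then $t\ge1$ and $2q+2\le p$. The semiring of Lemma 9 has $\log|S|=O(t^2+\log p)$, which is at most $\log L$. That lemma gives $R(2,p,L)\ge pt^2/(4t)=pt/4$. ∎
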